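# Estimating linear functionals of a Lévy measure without smoothing or truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a driftless Lévy process of finite variation with moments of all orders, observed at low frequency. We estimate linear functionals of $\mu(dx)=x\nu(dx)$ from the logarithmic derivative of the empirical characteristic function, using no kernel, no threshold in the denominator and no sample splitting. Although the denominator may vanish, for test functions in weighted Sobolev spaces this estimator attains the general rates known for its truncated version. If the characteristic function $\varphi$ is $O(|u|^{-\gamma})$ for some $\gamma>1$, we show that the sampling noise acts as the spectral filter $1-e^{-n|\varphi|^2}$, and we obtain sharper bounds. Under further regularity assumptions we prove asymptotic normality, at the rate $\sqrt n$ for smooth test functions and at a logarithmic rate for splines when $\varphi$ decays exponentially.

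## 1 Introduction

Lévy processes are the basic models for random evolutions with jumps, and recovering the jump measure $\nu$ from discrete data is a classical statistical problem. When the distance between observations is fixed, individual jumps cannot be seen. Spectral methods then use the fact that, for a driftless process of finite variation, the Fourier transform of $\mu(dx)=x\nu(dx)$ is a multiple of $\varphi'/\varphi$. Here $\varphi$ is the characteristic function of an increment.

Replacing $\varphi$ by its empirical version $\hat\varphi_n$ means dividing by a quantity which, at high frequencies, is pure noise. The literature guards against this in three ways:

- One discards high frequencies, as in Gugushvili [5] and Nickl and Reiß [12].
- One fits an infinitely divisible law by minimum distance, as in Neumann and Reiß [11].
- One sets $1/\hat\varphi_n$ to zero where $|\hat\varphi_n|$ is below a threshold of order $n^{-1/2}$. This device is due to Neumann [10] and is used by Comte and Genon-Catalot [3] and Kappus [7, 8].

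Kappus [7] observed that a sufficiently smooth linear functional of $\mu$ can be estimated without a kernel. Her estimator keeps Neumann's threshold and computes numerator and denominator from separate halves of the sample. We ask whether these last two precautions are needed.

At a single frequency some precaution is needed, since $1/\hat\varphi_n(u)$ can have infinite variance. For linear functionals we show that none is. Our main tool is a version of Neumann's lemma for $\hat\varphi_n'/\hat\varphi_n$ integrated over frequency intervals of fixed length. It requires moments of all orders, but no density and no decay of $\varphi$.

If $\varphi(u)=O(|u|^{-\gamma})$ with $\gamma>1$, we identify the regularisation which the noise performs by itself, and we prove that distant frequencies decorrelate. The estimator then makes sense even for intervals away from the origin, for which [7] uses a kernel. We also determine its limit law in two regimes.

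Two earlier ideas should be credited. A relative bias of the form $e^{-\text{signal/noise}}$ for a ratio of complex Gaussian variables is known in system identification; see Guillaume, Kollár and Pintelon [6]. For a stationary complex Gaussian process, Buckley and Feldheim [2] computed the covariance of the logarithmic derivative and proved a central limit theorem for the winding. Our process is neither Gaussian nor stationary, and for each $n$ it has to be controlled on the whole real line.

Section 2 contains the model, the risk bounds and the resulting rates. Section 3 treats limit distributions. All proofs are given in Section 4.

## 2 Plug-in estimation of linear functionals in the Lévy model

### 2.1 Statistical model and assumptions

We observe a real Lévy process $X$ at times $\Delta,\dots,n\Delta$, with $\Delta>0$ fixed. The increments are denoted by $Z_1,\dots,Z_n$.

**2.1 Assumptions.** The following conditions are in force throughout.

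- **(A1)** $X$ is a pure jump process of finite variation without drift, and $\nu\neq0$.
- **(A2)** $\int|x|^q\nu(dx)<\infty$ for every integer $q\ge1$.

With $\mathcal F\mu(u)=\int e^{iux}\mu(dx)$, we have
$$\varphi(u):=\mathbb E e^{iuZ_1}=e^{\Delta\Psi(u)},\qquad \Psi(u)=\int(e^{iux}-1)\nu(dx),\qquad \mathcal F\mu=\frac{\varphi'}{i\Delta\varphi}.$$
The next two conditions are imposed only where stated.

- **(A3)** For some $\gamma>1$, $|\varphi(u)|\le C(1+|u|)^{-\gamma}$.
- **(A4)** $\Psi''\in L^2(\mathbb R)$, and either $\Psi'\in L^2(\mathbb R)$ or $|\varphi|$ is nonincreasing on $[0,\infty)$.

The parameter is $\theta=\int f\,d\mu$ for a real function $f\in L^1(\mathbb R)$. Put
$$G(u)=\mathcal Ff(-u),\qquad I_j=[j-1,j+1],\qquad |G|_j^2=\int_{I_j}(|G|^2+|G'|^2),\quad j\in\mathbb Z.$$
We consider two kinds of test functions.

- **(F1)** $f$ is continuous, $G\in H^1_{\rm loc}$ and $\sum_j|G|_j<\infty$.
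- **(F2)** $f$ is a step function with compact support in $\mathbb R\setminus\{0\}$, taking the mean of its one-sided limits at each jump.

Condition (F1) holds if $f$ and $xf$ belong to the Sobolev space $H^s$ for some $s>1/2$. If $f_0(x):=f(x)/x$ is square integrable, we write $G_0(u)=\mathcal Ff_0(-u)$.

### 2.2 Estimation procedure and risk bounds

Let $\chi_j(u)=(1-|u-j|)_+$ and $\kappa_J=\sum_{|j|\le J}\chi_j$. An integral of $G$ against another function over $\mathbb R$ means the limit, as $J\to\infty$, of the integral with $G\kappa_J$ in place of $G$. Under (F1) or (F2), Fourier inversion gives $\theta=\frac1{2\pi}\int G\,\mathcal F\mu$.

**2.2 Definition.** With $\hat\varphi_n(u)=\frac1n\sum_{j=1}^ne^{iuZ_j}$, let
$$\hat\theta_n:=\frac1{2\pi i\Delta}\int G(u)\frac{\hat\varphi_n'(u)}{\hat\varphi_n(u)}\,du. \tag{2.1}$$
Principal values are taken at real zeros of $\hat\varphi_n$. Under (F2), the limit in $J$ is taken in $L^2(\mathbb P)$.

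Real zeros do occur, for example for Poisson processes. Our bounds are expressed through
$$w_n(u):=\frac1{1+\sqrt n\,|\varphi(u)|}\asymp 1\wedge\frac{n^{-1/2}}{|\varphi(u)|}.$$

**2.3 Theorem.** *Assume (A1), (A2) and (F1). Then $\hat\theta_n$ exists for every sample, and for all $p\ge1$ and $n\ge1$,*
$$\big(\mathbb E|\hat\theta_n-\theta|^p\big)^{1/p}\le C\sum_{j\in\mathbb Z}|G|_j\,w_n(j).$$
*The constant does not depend on $n$ or $f$. For given $p$ and $\Delta$, it is uniform over any family of processes in which each integral in (A2) is bounded and $\int x^2\nu(dx)$ is bounded away from zero.*

This corresponds to the $L^1$-type bound of [7, Theorem 2.5] for the truncated estimator. The next result explains why truncation can be dropped. Define
$$\theta_n:=\frac1{2\pi}\int G(u)\Big[\big(1-e^{-n|\varphi(u)|^2}\big)\mathcal F\mu(u)+e^{-n|\varphi(u)|^2}\mathcal F\mu(0)\Big]du.$$

**2.4 Theorem.** *Assume (A1)–(A3), and (F1) or (F2). For all $n\ge n_0$, the estimator $\hat\theta_n$ exists and*
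$$\mathbb E|\hat\theta_n-\theta_n|^2\le C\int(|G|^2+|G'|^2)\,w_n^2+R_n. \tag{2.2}$$
*Here $R_n=o(n^{-1})$ under (F1) and $R_n=O(n^{-1}\log^2n)$ under (F2). If moreover (A4) holds and $f_0\in L^2(\mathbb R)$, then*
$$|\theta_n-\theta|^2\le C\int|G_0|^2\,w_n^4. \tag{2.3}$$
*The constants $C$ and $n_0$ depend only on $\nu$ and $\Delta$.*

Thus the unregularised estimator is centred at a regularised target. The filter switches off where $|\varphi|\approx n^{-1/2}$, which is where Neumann's threshold is placed by hand. The reason is that $1/z$ is locally integrable in the complex plane. For a standard complex Gaussian variable $N$, averaging over circles gives
$$\mathbb E\frac1{z+\sqrt t\,N}=\frac{1-e^{-|z|^2/t}}{z}=:h_t(z). \tag{2.4}$$

### 2.3 Rates of convergence

**2.5 Theorem.** *Assume (A1), (A2) and*
$$|\varphi(u)|\ge c(1+|u|)^{-\Delta\beta}e^{-c'|u|^\rho}$$
*with $c,c'>0$ and $\beta,\rho\ge0$. Let $f,xf\in H^s$ with $s>1/2$. Then $\mathbb E|\hat\theta_n-\theta|^2=O(r_n)$, with $r_n$ given in the following table.*

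| | in general | under (A3), (A4) and $f_0\in H^s$ |
|---|---|---|
| $\rho=0$ | $n^{-1}$ if $s>\Delta\beta+\frac12$ | $n^{-1}$ if $s\ge\Delta\beta$ |
| | $n^{-1}\log n$ if $s=\Delta\beta+\frac12$ | |
| | $n^{-\frac{2s-1}{2\Delta\beta}}$ if $s<\Delta\beta+\frac12$ | $n^{-\frac{s}{\Delta\beta}}$ if $s<\Delta\beta$ |
| $\rho>0$ | $(\log n)^{-\frac{2s-1}{\rho}}$ | $(\log n)^{-\frac{2s}{\rho}}$ |

These are the rates which [7, Theorem 2.5] yields for the truncated estimator. There, the second column requires $\Psi''\in L^1$ and $\Psi'\in L^2$, which is stronger than (A4). On the other hand, [7] needs only two moments, and it needs neither (A3) nor conditions on $xf$ and $f_0$.

**Examples**

(i) For compound Poisson processes satisfying (A2), $|\varphi|$ is bounded below. Every $f$ satisfying (F1) is estimated at the parametric rate, also when the jump law is discrete.

(ii) For Gamma processes, $\varphi(u)=(1-iu/\lambda)^{-\Delta\beta}$. The first column always applies, and the second applies if $\Delta\beta>1$. We do not prove the second column for $\Delta\beta\le1$.

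(iii) For tempered stable processes of index $\alpha\in(0,1)$, we have $-\log|\varphi(u)|\sim c|u|^\alpha$. The density of $x^2\nu$ is square integrable and that of $|x|\nu$ decreases away from the origin, so (A4) holds. The second column therefore applies for all $\alpha<1$. For $\alpha\ge1/2$ we have $\Psi'\notin L^2$, and [7, Theorem 2.5] gives only the first column.

## 3 Limit distributions

### 3.1 The parametric regime

**3.1 Theorem.** *Assume (A1), (A2), (F1) and one of the following conditions:*

*(a) $\sum_j|G|_j/|\varphi(j)|<\infty$;*

*(b) (A3) and (A4) hold, and $f_0$, $G_0/\varphi$, $G/\varphi$, $G'/\varphi$ belong to $L^2(\mathbb R)$.*

*Let $\ell=\Delta^{-1}\mathcal F^{-1}\big[\mathcal F(xf)/\varphi(-\,\cdot)\big]$. Then $\mathbb E\ell(Z_1)=0$, $\mathbb E\ell(Z_1)^2<\infty$ and*
$$\sqrt n(\hat\theta_n-\theta)-\frac1{\sqrt n}\sum_{j=1}^n\ell(Z_j)\to0\quad\text{in }L^2(\mathbb P).$$
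*In particular, $\sqrt n(\hat\theta_n-\theta)\Rightarrow\mathcal N(0,\mathbb E\ell(Z_1)^2)$.*

This variance has the form obtained by Nickl and Reiß [12], who use a bandwidth and assume that $\varphi$ decays more slowly than $|u|^{-1/2}$. Trabs [15] showed, under the assumptions of his paper, that it is the semiparametric information bound. Theorem 3.1 involves no tuning parameter and allows exponential decay of $\varphi$.

### 3.2 Some heuristics

For rough $f$ and quickly decaying $\varphi$, the error should come from the frequencies where $|\varphi|\ll n^{-1/2}$. There $\sqrt n\hat\varphi_n$ resembles a stationary complex Gaussian process whose covariance function is $\varphi$ itself. The logarithmic derivative of this process has infinite variance, but its spectral density is bounded. With $p_k$ the density of $X_{k\Delta}$, this spectral density is
$$\omega=\sum_{k\ge1}\omega_k,\qquad \omega_k(x)=\frac1{k^2}\int(z-\mathbb EX_{k\Delta})^2p_k(z)\,p_k(z-x)\,dz. \tag{3.1}$$
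A singularity of $f$ at $y$ should therefore pick up noise of intensity $\omega(y)$. The next theorem makes this precise.

### 3.3 The logarithmic regime

Under (A3), $\|p_k\|_\infty\le\int|\varphi|^k\le Ck^{-1/2}$, so $\|\omega_k\|_\infty\le Ck^{-3/2}$. Hence $\omega$ is bounded and continuous. It is strictly positive by the local limit theorem for $p_k$.

**3.2 Theorem.** *Assume (A1), (A2), (A4) and $-\log|\varphi(u)|\sim c|u|^\rho$ as $|u|\to\infty$, with $c,\rho>0$. Let $f$ be a spline of degree $r\ge0$ with compact support in $(0,\infty)$, so that $f^{(r+1)}=\sum_ld_l\delta_{y_l}$ for finitely many distinct knots $y_l$. Put $U_n=(\log n/(2c))^{1/\rho}$. Then*
$$U_n^{r+1/2}(\hat\theta_n-\theta)\Rightarrow\mathcal N\Big(0,\ \frac{\sum_ld_l^2\,\omega(y_l)}{(2r+1)\pi\Delta^2}\Big).$$

For $\theta=\mu([a,b])$ with $0<a<b$, the limit variance is $(\omega(a)+\omega(b))/(\pi\Delta^2)$. Together with Theorem 2.4, this shows that the squared risk is exactly of order $(\log n)^{-1/\rho}$, however smooth $\mu$ is near $a$ and $b$. Kernel estimators are faster for locally smooth $\mu$ [7, Theorem 2.16]. In this setting, smoothing serves to exploit regularity and is not needed for stability.

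## 4 Proofs

### 4.1 Preliminaries

We write $Z$ for a generic increment, $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, and
$$\psi=\Delta\Psi,\quad \tau=n^{-1/2},\quad S=\sqrt n\hat\varphi_n,\quad m=\sqrt n\varphi,\quad W=S-m,\quad w=w_n,\quad L=\frac{S'}S-\psi'.$$
By (A2), all derivatives of $\psi$ of positive order are bounded. Hence
$$|\varphi^{(r)}|\le C_r|\varphi|,\qquad |\varphi(u)|\le C|\varphi(v)|\ \text{ for }|u-v|\le2. \tag{4.1}$$

We use four known results. In the first two, $P(x)=\sum_{j\le N}c_je^{i\lambda_jx}\not\equiv0$ has real frequencies and $I$ is a compact interval.

- **(P1)** Turán–Nazarov inequality [9]. For measurable $E\subset I$ with $|E|>0$, $\sup_I|P|\le(A|I|/|E|)^{N-1}\sup_E|P|$, where $A$ is an absolute constant.
- **(P2)** $P$ has at most $N-1+|I|\max_j|\lambda_j|/\pi$ zeros in $I$ [13, Part III, No. 206.2].
- **(P3)** Let $g$ be real and smooth, with $|g^{(r)}|\ge\lambda>0$ on $I$ for some $r\ge1$. Then $|\{x\in I:|g(x)|\le t\}|\le C_r(t/\lambda)^{1/r}$. If $r=2$, van der Corput's lemma also gives $|\int_Ie^{ig}|\le C\lambda^{-1/2}$ [14, Chapter VIII].
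- **(P4)** Esseen's inequality [4]. A random vector $V\in\mathbb R^d$ satisfies $\mathbb P(|V|\le\varepsilon)\le C_d\,\varepsilon^d\int_{|t|\le1/\varepsilon}|\mathbb Ee^{it\cdot V}|\,dt$.

### 4.2 Proof of Theorem 2.3

The poles of $S'/S$ are simple and have real residues. Therefore $\operatorname{Im}(S'/S)$ extends continuously to $\mathbb R$, and it has a primitive $\vartheta$ with $S=\pm|S|e^{i\vartheta}$. Fix $I=I_j$ and put
$$\Omega=\inf_{c\in\mathbb C}\big\|\log|S|+i\vartheta-c\big\|_{L^2(I)}.$$
Every $\chi\in H_0^1(I)$ is Hölder continuous, so integration by parts produces no boundary terms at the zeros of $S$. This gives
$$\Big|\,\mathrm{p.v.}\!\int\chi\,S'/S\,\Big|\le\|\chi'\|_{L^2}\,\Omega. \tag{4.2}$$
For $k\ge1$, let
$$M=\max_{0\le r\le k}\sup_I|S^{(r)}|,\qquad \eta=\inf_I\max_{0\le r<k}|S^{(r)}|.$$

**4.1 Lemma.** *For every sample, $\Omega\le C(n+\max_i|Z_i|)$ and $\Omega\le C_kM/\eta$.*

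*Proof.* Suppose that $|a|=1$ and that $\operatorname{Re}(aS)=\pm|S|\cos(\vartheta+\arg a)$ has at most $N$ zeros on an interval. Then $\vartheta$ oscillates by at most $(N+1)\pi$ there.

For the first bound take $a=1$. Since $\operatorname{Re}S(0)\ne0$, (P2) bounds the oscillation of $\vartheta$ on $I$ by $C(n+\max_i|Z_i|)$. By (P1), the subset of $I$ on which $|S|\le e^{-nt}\sup_I|S|$ has measure at most $Ce^{-t}$. Thus $\log(|S|/\sup_I|S|)$ has $L^2(I)$-norm at most $Cn$.

For the second bound, assume $\eta>0$ and rescale $S$ so that $\eta=1\le M$. Divide $I$ into at most $5M$ intervals of length at most $1/(2M)$. On each of them there are $r<k$ and $|a|=1$ such that $\operatorname{Re}(aS)^{(r)}\ge1/2$ throughout. By Rolle's theorem, $\operatorname{Re}(aS)$ has at most $r$ zeros there. So $\vartheta$ oscillates by at most $C_kM$ on $I$.

By (P3), $|\{u\in I:|S(u)|\le t\}|\le C_kMt^{1/k}$ for $t<1/2$. Since also $|S|\le M$, we get $\|\log|S|\|_{L^2(I)}\le C_kM$. ∎

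At some frequencies the law of $S(u)$ may be concentrated on a line. Including derivatives removes this degeneracy, uniformly in $u$.

**4.2 Lemma.** *Let $d\ge1$ and $k=d+1$. For all $u\in\mathbb R$ and $\varepsilon>0$,*
$$\mathbb P\Big(\max_{0\le r<k}|S^{(r)}(u)|\le\varepsilon\Big)\le C(\varepsilon+\tau)^d.$$

*Proof.* The vector $(S^{(r)}(u))_{r<k}$ is $\tau$ times a sum of $n$ independent copies of $Y=((iZ)^re^{iuZ})_{r<k}\in\mathbb C^k$. On $\mathbb C^k=\mathbb R^{2k}$, consider the real quadratic form $Q(c)=\mathbb E(\operatorname{Re}\sum\bar c_rY_r)^2$. A nondegenerate infinitely divisible law has infinite support, so
$$Q(c)+Q(ic)=\mathbb E\Big|\sum_{r<k}\bar c_r(iZ)^r\Big|^2\ge\lambda|c|^2$$
for some $\lambda>0$ which does not depend on $u$.

Let $V$ be the real span of the eigenvectors of $Q$ with eigenvalue below $\lambda/2$. Then $V\cap iV=\{0\}$, so $\dim V\le k$. Hence there is a $d$-dimensional real subspace orthogonal to both $V$ and $\mathbb EY$.

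The projection of $Y$ onto this subspace is centred, has covariance at least $\lambda/2$ and has bounded third moments. The characteristic function of the normalised sum of these projections is therefore bounded by $e^{-c|t|^2}$ for $|t|\le c\sqrt n$. Now apply (P4) with radius $\sqrt k\,\varepsilon+\tau/c$. ∎

The following result takes the place of Neumann's lemma.

**4.3 Proposition.** *For all $p\ge1$, $n\ge1$, $j\in\mathbb Z$ and $\chi\in H_0^1(I_j)$,*
$$\Big\|\,\mathrm{p.v.}\!\int\chi L\,\Big\|_p\le C\,w(j)\,\|\chi'\|_{L^2}.$$

*Proof.* Assume $\|\chi'\|_{L^2}=1$. Choose an integer $q\ge2p$, and put $d=4q+2$ and $k=d+1$. Let
$$R=\max_{r\le k}\sup_I|W^{(r)}|,\qquad a=\inf_I|m|,\qquad B=\{R>a/2\}.$$
By Sobolev's inequality and the Marcinkiewicz–Zygmund inequality, every moment of $R$ is bounded uniformly in $n$ and $j$. By (4.1), $w(j)\asymp(1+a)^{-1}$.

On $B^c$ we have $\int\chi L=-\int\chi'\log(1+W/m)$. Its modulus is at most $C\min(R/a,1)\le C(1+R)w(j)$.

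On $B$ we have $1\le C(1+R)w(j)$, so (4.2) gives
$$\Big|\,\mathrm{p.v.}\!\int\chi L\,\Big|\le C(1+\Omega)(1+R)w(j).$$
By Hölder's inequality, it remains to show that $\mathbb E[\Omega^q1_B]\le C$.

On $B$, (4.1) gives $M\le CR$. Let $1\le t\le\sqrt n$, and suppose that $M\le t$ and $M/\eta>t^2$. Then $\eta<1/t$, so $\max_{r<k}|S^{(r)}|\le2/t$ at some point of a fixed grid in $I$ of mesh at most $t^{-2}$. Lemma 4.2 yields
$$\mathbb P(B,\ M/\eta>t^2)\le\mathbb P(CR>t)+Ct^{2-d}\le Ct^{-4q}.$$
In other words, $\mathbb P(B,\ M/\eta>x)\le Cx^{-2q}$ for $1\le x\le n$.

We use the second bound of Lemma 4.1 when $M/\eta\le n$, and the first bound otherwise. This gives
$$\mathbb E[\Omega^q1_B]\le C+C\big\|n+\max_i|Z_i|\big\|_{2q}^q\,(n^{-2q})^{1/2}\le C.\qquad∎$$

*Proof of Theorem 2.3.* We have $\|(\chi_jG)'\|_{L^2}\le\sqrt2|G|_j$. By (4.2) and the first bound of Lemma 4.1, the series $\sum_j\mathrm{p.v.}\int\chi_jG\,S'/S$ converges absolutely for every sample. Moreover,
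$$2\pi i\Delta(\hat\theta_n-\theta)=\sum_j\mathrm{p.v.}\!\int\chi_jGL.$$
Minkowski's inequality and Proposition 4.3 give the bound.

The constants depend only on finitely many integrals in (A2) and on the number $\lambda$ in Lemma 4.2. For a family as in the theorem, every sequence of laws of $Z$ has a subsequence which converges, with all moments, to a nondegenerate infinitely divisible law. Hence $\lambda$ is bounded below on the family. ∎

### 4.3 Proof of Theorem 2.4

Here (A3) is assumed, and $\bar\varphi(u):=(1+|u|)^{-\gamma}$. We call $u,v$ *separated* if $|u|,|v|\ge1$ and $\big||u|-|v|\big|\ge1$.

#### 4.3.1 Auxiliary results

**4.4 Lemma.** *There is $c>0$ such that, for all separated $u,v$, the vector $Y=(e^{iuZ},e^{ivZ})\in\mathbb R^4$ satisfies*
$$|\mathbb Ee^{it\cdot Y}|\le(1+|t|^2)^{-c}\quad\text{for all }t. \tag{4.3}$$

*Proof.* We may assume $1\le u\le v-1$. Then $t\cdot Y=h(Z)$, where
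$$h(x)=a\cos(ux+\alpha)+b\cos(vx+\alpha'),\qquad a,b\ge0,\quad a^2+b^2=|t|^2.$$
Let $D$ be the supremum of $|\int_Je^{i(h(x)-sx)}dx|$ over $s\in\mathbb R$ and intervals $J$ of length $10$.

The function $e^{-ivx}h''(x)$ is a constant of modulus $bv^2/2$ plus three exponentials whose frequencies have modulus at least one. Each exponential can be removed by averaging over two points at distance at most $\pi$. Hence $\sup_J|h''|\ge bv^2/2$.

Let $b\ge1$ and $\varepsilon=b^{-3/5}$. By (P1), the set $\{x\in J:|h''(x)|\le\varepsilon bv^2\}$ has measure at most $C\varepsilon^{1/3}$. By (P2), its complement in $J$ consists of at most $Cv$ intervals. So (P3) gives
$$D\le C\varepsilon^{1/3}+Cv(\varepsilon bv^2)^{-1/2}\le Cb^{-1/5}.$$
If $b=0$, the same argument at the frequency $u$ gives $D\le Ca^{-1/5}$. The Fourier coefficients of $e^{ib\cos(\cdot)}$ have $\ell^1$-norm at most $C(1+b)$, so in general $D\le C(1+b)a^{-1/5}$. Using the first bound when $b\ge a^{1/10}$ and the second otherwise, we find $D\le C|t|^{-1/50}$.

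Since $\varphi\in L^1$, Fourier inversion for the density of $Z$ shows that, for every integer $N\ge1$,
$$|\mathbb Ee^{ih(Z)}|\le\mathbb P(|Z|>5N)+CND.$$
Thus $A(t):=|\mathbb Ee^{it\cdot Y}|\le C|t|^{-c}$, uniformly in $u,v$. Iterating the elementary inequality $1-A(2t)^2\le4(1-A(t)^2)$ now gives $1-A(t)^2\ge c|t|^2$ on any fixed ball. These two bounds imply (4.3). ∎

By taking marginals, (4.3) also holds for $e^{iuZ}$ whenever $|u|\ge1$. It holds for the uniform law on the circle and for the standard complex Gaussian law. It also holds for pairs of independent variables of these kinds.

**4.5 Lemma.** *Let $(Y_j,\xi_j,\xi_j')\in\mathbb R^d\times\mathbb C^2$, $j\le N$, be independent and centred, where $d\le4$ and $n-2\le N\le n$. Suppose that their moments of each order are uniformly bounded and that each $Y_j$ satisfies (4.3). Let $\Xi$ be $1$, $\tau\sum\xi_j$, $\tau\sum\xi_j'$ or the product of these two sums. For $n\ge n_0$, the measure $\mathbb E[\Xi;\ \tau\sum Y_j\in dz]$ has a density whose derivatives of orders $0,\dots,4$ are bounded by $C(1+|z|)^{-6}$.*

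*Proof.* A derivative of order at most six of the Fourier transform is the expectation of $\exp(i\tau t\cdot\sum Y_j)$ times a product of at most eight centred, normalised sums. Expand this product and use independence.

An index occurring exactly once contributes $O(|t|/n)$, by centring. An index occurring at least twice contributes $O(1/n)$. Each of the remaining indices, of which there are at least $n-10$, contributes at most $(1+|t|^2/n)^{-c}$. After summing over the indices, the derivative is bounded by
$$C(1+|t|)^8(1+|t|^2/n)^{-c(n-10)}.$$
For $n\ge n_0$ this is at most $C(1+|t|)^{-9}$. Fourier inversion finishes the proof. ∎

From now on $n\ge n_0$. We combine this lemma with the elementary estimate
$$\int_{\mathbb C}\frac{dy}{(1+|y|)^3|z+y|}\le\frac C{1+|z|}, \tag{4.4}$$
where $dy$ is planar Lebesgue measure. Note that
$$L(u)=\frac{\tau\sum_j\xi_j(u)}{S(u)},\qquad \xi_j(u):=(iZ_j-\psi'(u))e^{iuZ_j},\qquad\mathbb E\xi_j(u)=0.$$
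Lemma 4.5 bounds the moments of order $3/2$ of $1/S(u)$ for $|u|\ge1$, and of $1/(S(u)S(v))$ for separated $u,v$. By Hölder's inequality, this justifies the uses of Fubini's theorem below.

**4.6 Lemma.** *Let $\Lambda(u)=\psi'(u)-(\psi'(u)-\psi'(0))e^{-|m(u)|^2}$. For $|u|\ge1$,*
$$\big|\mathbb E[S'(u)/S(u)]-\Lambda(u)\big|\le C\,w(u)\,(\tau+\bar\varphi(u)).$$

*Proof.* Put $Y_j=e^{iuZ_j}-\varphi(u)$, let $q$ be the density of $\tau\sum_{j\ge2}Y_j$, and let
$$g(z)=\int_{\mathbb C}\frac{q(y)\,dy}{m(u)+y+z}.$$
By Lemma 4.5 and (4.4), the derivatives of $g$ up to order two are $O(w(u))$ on $|z|\le2$. Exchangeability and Taylor's formula give
$$\mathbb EL(u)=n\tau\,\mathbb E[\xi_1g(\tau Y_1)]=\partial g(0)\,\mathbb E[\xi_1Y_1]+\bar\partial g(0)\,\mathbb E[\xi_1\overline{Y_1}]+O(\tau w(u)).$$
Here
$$\mathbb E[\xi_1Y_1]=\varphi'(2u)-\psi'(u)\varphi(2u)=O(\bar\varphi(u)),\qquad \mathbb E[\xi_1\overline{Y_1}]=\psi'(0)-\psi'(u).$$
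Since $\bar\partial(1/z)=\pi\delta_0$, we have $\bar\partial g(0)=\pi q(-m(u))$. It therefore suffices to prove
$$|q(z)-\pi^{-1}e^{-|z|^2}|\le C(\tau+\bar\varphi(u))(1+|z|)^{-1}. \tag{4.5}$$

Replace the $Y_j$ one at a time by independent standard complex Gaussian variables. At each step, expand the density of the sum of the other $n-2$ terms to second order, using Lemma 4.5. The means agree, and the covariance matrices differ by $O(\bar\varphi(u))$. So each step changes the density at $z$ by at most $C(\tau^2\bar\varphi(u)+\tau^3)(1+|z|)^{-1}$. The final law is complex Gaussian with variance $1-1/n$, and (4.5) follows. ∎

Incidentally, (4.5) shows that the density of $S(u)$ is positive at zero when $n$ is large and $|m(u)|\le1$. At such frequencies $\mathbb E|\hat\varphi_n(u)|^{-2}=\infty$.

**4.7 Lemma.** *Let $u,v$ be separated.*

*(i) With $\epsilon_0=\tau$ and $\epsilon_k=k^{-2}$ for $k\ne0$,*
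$$|\operatorname{Cov}(L(u),L(v))|\le Cw(u)w(v)\sum_{k,l\in\mathbb Z}\epsilon_k\epsilon_l\big(|\varphi(ku+lv)|+|\varphi(ku)\varphi(lv)|\big).$$

*(ii) With $\tilde L=S'/S-\frac in\sum_jZ_j$,*
$$\big|\mathbb E\big[\tilde L(u)\overline{\tilde L(v)}\big]\big|\le Cn^2\sum_{k\in\mathbb Z}\sum_{l\ne0}\frac{|\varphi(ku+lv)|}{(1+k^2)\,l^2}.$$

*Proof.* (i) Let $(Z_j')$ be an independent copy of the sample. The covariance is the total change of $\mathbb E[L(u)\overline{L(v)}]$ when $Z_j$ is replaced by $Z_j'$ in $L(v)$, successively for $j=1,\dots,n$.

Consider step $j$. Give the $j$-th observation the value $x$ in $L(u)$ and $y$ in $L(v)$, and put $z_1=\tau e^{iux}$ and $z_2=\tau e^{ivy}$. Then
$$L(u)=\frac{N^\circ+(ix-\psi'(u))z_1}{S^\circ+z_1},$$
where $N^\circ$ and $S^\circ$ are the sums over the other observations. The same holds for $L(v)$. Integrating out the other observations turns $L(u)\overline{L(v)}$ into
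$$\sum_{a,b\in\{0,1\}}x^ay^b\,g_{ab}(z_1,z_2),\qquad g_{1b}(0,\cdot)=0=g_{a1}(\cdot,0).$$
By Lemma 4.5 and (4.4), each $g_{ab}$ has $C^4$-norm at most $Cw(u)w(v)$ on $\{|z_1|,|z_2|\le1\}$.

Replace each $g_{ab}$ by
$$g_{ab}(z_1,z_2)-g_{ab}(0,z_2)-g_{ab}(z_1,0)+g_{ab}(0,0).$$
This alters the sum by a function of $x$ plus a function of $y$. Such terms have the same expectation for $(x,y)=(Z,Z)$ and $(x,y)=(Z,Z')$.

For a $C^2$ function $g$ on the unit disc, the function $\alpha\mapsto g(\tau e^{i\alpha})-g(0)$ has second derivative $O(\tau\|g\|_{C^2})$ and mean $O(\tau^2\|g\|_{C^2})$. Its $k$-th Fourier coefficient is thus $O(\tau\epsilon_k\|g\|_{C^2})$. Applying this in both variables, we can write the modified $g_{ab}$ as
$$\sum_{k,l}c_{kl}\,e^{ikux+ilvy},\qquad|c_{kl}|\le C\tau^2\epsilon_k\epsilon_l\,w(u)w(v).$$
By (4.1), $|\mathbb E[Z^ae^{isZ}]|\le C|\varphi(s)|$ for $a\le2$. Taking the two expectations and summing over the $n=\tau^{-2}$ steps proves (i).

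(ii) This time, replace the factors $e^{ivZ_j}$ in $\tilde L(v)$ successively by independent uniform points $e^{i\Theta_j}$ of the circle. After the last step the expectation is zero, because $\mathbb E[e^{i\Theta_j}/\sum_ke^{i\Theta_k}]=1/n$ by symmetry.

Each numerator in $\tilde L$ is a centred, normalised sum plus a constant of order at most $\sqrt n$. Condition on $Z_j=x$ and on the $j$-th phase $\alpha$ in $\tilde L(v)$. By Lemma 4.5, the conditional expectation has the form
$$\sum_{a\le2}x^ag_a(\tau e^{iux},\tau e^{i\alpha}),\qquad\|g_a\|_{C^4}\le Cn.$$
The Fourier coefficients of these functions in the two phases are bounded by $Cn(1+k^2)^{-1}(1+l^2)^{-1}$. The terms with $l=0$ are the same for $\alpha=vZ_j$ and $\alpha=\Theta_j$. Those with $l\ne0$ have mean zero for $\alpha=\Theta_j$. Now (4.1) and summation over $j$ give (ii). ∎

#### 4.3.2 Proof of the main result

**4.8 Proposition.** *For $n\ge n_0$ and compactly supported $g\in H^1(\mathbb R)$,*
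$$\Big\|\int g\Big(\frac{S'}S-\Lambda\Big)\Big\|_2^2\le C\int(|g|^2+|g'|^2)w^2+\frac Cn\Big(\int|g|w\Big)^2, \tag{4.6}$$
$$\Big\|\int g\tilde L\Big\|_2\le Cn\|g\|_{H^1}. \tag{4.7}$$

*Proof.* Write $g=\sum_j\chi_jg$. In (4.6), the terms with $|j|\le1$ are controlled by Proposition 4.3 and the bound $|\Lambda-\psi'|\le Cw$. By Lemma 4.6, the mean of the remaining part has modulus at most
$$C\int|g|\,w\,(\tau+\bar\varphi). \tag{4.8}$$
Since $\bar\varphi\in L^2$, the square of (4.8) is bounded by the right side of (4.6).

The variance of the remaining part is a sum over pairs $j,j'$. For each $j$, there are at most ten $j'$ with $\big||j|-|j'|\big|\le2$. By Proposition 4.3, these pairs contribute at most $C\sum_j|g|_j^2w(j)^2$. This has the required order by (4.1).

All other pairs involve only separated frequencies, so Lemma 4.7(i) applies. The terms with $kl\ne0$ in the sum there form a kernel whose integrals in $u$ and in $v$ are uniformly bounded, because $\varphi\in L^1$. By Schur's test, they contribute at most $C\int|g|^2w^2$. The terms with $kl=0$ sum to at most $C(\tau+\bar\varphi(u))(\tau+\bar\varphi(v))$, so they contribute at most a multiple of the square of (4.8). This proves (4.6).

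For (4.7), the low frequencies and the neighbouring pairs are again handled by Proposition 4.3. For the other pairs we use Lemma 4.7(ii), assuming by symmetry that $|u|\le|v|$. Schur's test applies on this region, also for $k=0$, because $\int_{|u|\le|v|}|\varphi(lv)|\,du\le C$ by (A3). ∎

*Proof of Theorem 2.4.* We have $2\pi i\Delta(\hat\theta_n-\theta_n)=\int G\,(S'/S-\Lambda)$. For later use we prove slightly more than (2.2). Let $\kappa:\mathbb R\to[0,1]$ be 1-Lipschitz and supported in $[-n^3,n^3]$. We claim that
$$\Big\|\int G(1-\kappa)\Big(\frac{S'}S-\Lambda\Big)\Big\|_2^2\le C\int_{\{\kappa<1\}}(|G|^2+|G'|^2)w^2+CR_n. \tag{4.9}$$
The choice $\kappa=0$ gives (2.2).

Under (F1), (4.9) follows from (4.6) by passing to the limit, with $R_n$ a multiple of $n^{-1}(\int|G|w)^2$. This is $o(n^{-1})$ by dominated convergence.

Under (F2), $G(u)$ is a linear combination of functions $e^{-iuy}/u$ with $y\ne0$, and $|G|+|G'|\le C/(1+|u|)$. For $J'>J\ge1$ and $g=G(\kappa_{J'}-\kappa_J)$, write
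$$\int g\Big(\frac{S'}S-\Lambda\Big)=\int g\tilde L+\frac in\sum_j(Z_j-\mathbb EZ)\int g-\int g\,(\psi'-\psi'(0))(1-e^{-|m|^2}).$$
By (4.7), the first term is $O(nJ^{-1/2})$ in $L^2(\mathbb P)$. The second is $O(J^{-1})$, by integration by parts. The third is $O(nJ^{-2})$, by (A3).

So the limit in (2.1) exists, and the part beyond $J=n^3$ is $O(n^{-1/2})$ in $L^2(\mathbb P)$. Applying (4.6) to $G(1-\kappa)\kappa_{n^3}$ gives (4.9) with $R_n=O(n^{-1}\log^2n)$.

It remains to prove (2.3). Put $B(u)=(\mathcal F\mu(u)-\mathcal F\mu(0))e^{-|m(u)|^2}$. Since $G_0'=-iG$, the function $G_0$ belongs to $H^1$ and vanishes at infinity. Integration by parts gives
$$2\pi|\theta_n-\theta|\le\int|G_0||B'|. \tag{4.10}$$
From $(|m|^2)'=2|m|^2\operatorname{Re}\psi'$, we obtain
$$|B'|^2w^{-4}\le C|\Psi''|^2+C|\operatorname{Re}\Psi'|^2|m|^2e^{-|m|^2}. \tag{4.11}$$
The last term is bounded both by $C|\Psi'|^2$ and by $C|(e^{-|m|^2})'|$. Under either alternative in (A4), its integral is bounded uniformly in $n$. The Cauchy–Schwarz inequality in (4.10) now gives (2.3). ∎

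### 4.4 Rate results

*Proof of Theorem 2.5.* By Theorem 2.3, (4.1) and the Cauchy–Schwarz inequality, the risk is at most
$$C\int(1+|u|)^{-2s}w(u)^2du.$$
Under the additional assumptions, Theorem 2.4 bounds it by
$$C\sup_u(1+|u|)^{-2s}w(u)^2+o(n^{-1}).$$
If $\rho=0$, insert $w^2\le C\min(1,(1+|u|)^{2\Delta\beta}/n)$. If $\rho>0$, use $w^2\le Cn^{-1/2}$ for $|u|\le c_0(\log n)^{1/\rho}$ with $c_0$ small, and $w\le1$ elsewhere. This gives the table. ∎

### 4.5 Proofs of the results of Section 3

*Proof of Theorem 3.1.* Fix $J$. With probability tending to one, $|W/m|\le1/2$ on the support of $\kappa_J$. On this event,
$$\sqrt n\int G\kappa_JL=-\sqrt n\int(G\kappa_J)'\log(1+W/m)=-\int(G\kappa_J)'\frac W\varphi+o_{\mathbb P}(1).$$
By Proposition 4.3, the left side is bounded in $L^4(\mathbb P)$, and so is the leading term on the right. Their difference therefore tends to zero in $L^2(\mathbb P)$. After division by $2\pi i\Delta$, the leading term equals $\tau\sum_j\ell_J(Z_j)$, where
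$$\ell_J(z)=\frac i{2\pi\Delta}\int(G\kappa_J)'(u)\frac{e^{iuz}}{\varphi(u)}\,du,\qquad\mathbb E\ell_J(Z)=0.$$
As $J\to\infty$, $\ell_J\to\ell$ uniformly in case (a) and in $L^2(\mathbb R)$ in case (b). In case (b), $Z$ has a bounded density. So $\|\ell_J(Z)-\ell(Z)\|_2\to0$ in both cases.

It remains to bound the high frequencies. In case (a), Proposition 4.3 gives
$$\sqrt n\,\Big\|\int G(1-\kappa_J)L\Big\|_2\le C\sum_{|j|>J}\frac{|G|_j}{|\varphi(j)|}.$$
In case (b), (2.3) and dominated convergence give $\sqrt n(\theta_n-\theta)\to0$, since $nw^4\le w^2/|\varphi|^2$. Moreover, $\Lambda-\psi'$ is exponentially small on the support of $\kappa_J$. By (4.9),
$$\limsup_n\ n\,\Big\|\int G(1-\kappa_J)\Big(\frac{S'}S-\Lambda\Big)\Big\|_2^2\le C\int_{|u|>J}\frac{|G|^2+|G'|^2}{|\varphi|^2}.$$
Letting $J\to\infty$ completes the proof in both cases. ∎

*Proof of Theorem 3.2.* Condition (A3) holds, and $f$ satisfies (F1) if $r\ge1$. If $r=0$, we may assume (F2), since $\mu$ has no atoms under (A4). We have
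$$G(u)=(iu)^{-r-1}\sum_ld_le^{-iuy_l},\qquad|G_0|+|G|+|G'|\le C(1+|u|)^{-r-1}.$$

*Step 1: reduction to a band.* Write $U=U_n$, fix $0<\varepsilon<1/2$, and let $\mathcal I=[(1+\varepsilon)U,U/\varepsilon]$. There is $b=b(\varepsilon)>0$ such that, for large $n$,
$$|m(u)|\ge n^b\ \text{ for }|u|\le(1-\varepsilon)U,\qquad|m(u)|\le n^{-b}\ \text{ for }|u|\ge(1+\varepsilon)U. \tag{4.12}$$
Let $\kappa(u)=\min(1,\operatorname{dist}(|u|,\mathbb R\setminus\mathcal I))$. By (4.12), the right side of (4.9) is at most $(C\varepsilon+o(1))U^{-2r-1}$, with $C$ independent of $\varepsilon$.

The same bound holds for $|\theta_n-\theta|^2$. To see this, split (4.10) at $|u|=(1+\varepsilon)U$ and apply the Cauchy–Schwarz inequality to each part. On the inner part, $\int|G_0|^2w^4\le(C\varepsilon+o(1))U^{-2r-1}$. On the outer part, $\int|G_0|^2\le CU^{-2r-1}$, and the integral of (4.11) tends to zero by (A4) and (4.12).

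On $\pm\mathcal I$ we have $\Lambda=\psi'(0)+O(n^{-2b})$. Replacing $Z_j$ by $Z_j-\mathbb EZ$ turns $S'/S-\psi'(0)$ into $S'/S$. From now on, $Z_j$, $S$ and $\varphi$ refer to these centred variables. Put
$$G_n=U^{r+1/2}G\kappa\,1_{(0,\infty)}.$$
By conjugate symmetry, $U^{r+1/2}(\hat\theta_n-\theta)$ differs from
$$\frac1{\pi\Delta}\operatorname{Im}\int G_n\frac{S'}S \tag{4.13}$$
by at most $C\sqrt\varepsilon+o(1)$ in $L^2(\mathbb P)$. Note that $\|G_n\|_\infty\le CU^{-1/2}$ and $\|G_n\|_{L^2}\le C$. In Steps 2 to 4, constants may depend on $\varepsilon$.

*Step 2: Gaussian replacement.* Let $t=U^{-6}$, and let $h_t$ be as in (2.4). For $u\in\mathcal I$, the density of $S(u)$ and the norm $\|S'(u)\|_3$ are uniformly bounded. Hence
$$\mathbb E\big|S'(u)/S(u)-S'(u)h_t(S(u))\big|\le C\big\|e^{-|S(u)|^2/t}/S(u)\big\|_{3/2}\le Ct^{1/6}.$$
Since $\int|G_n|\le CU^{1/2}$, we may replace the imaginary part in (4.13) by
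$$\Phi(S):=\operatorname{Im}\int G_nS'h_t(S).$$

Let $\zeta,\zeta_1,\dots,\zeta_n$ be independent, centred, stationary complex Gaussian processes with
$$\mathbb E\zeta(u)\overline{\zeta(v)}=\varphi(u-v),\qquad\mathbb E\zeta(u)\zeta(v)=0.$$
Their paths are smooth by (A2). In $\mathbb Ee^{i\lambda\Phi(S)}$, replace the summands $e^{iuZ_j}$ of $S$ one at a time by $\zeta_j(u)$, and expand to second order.

The derivatives of $h_t$ up to order three are $O(t^{-2})$. The first three derivatives of the functional $e^{i\lambda\Phi}$ at a function $F$ are therefore integrals of products of the increments, their first derivatives and their conjugates. The kernels in these integrals have total mass at most $U^C(1+\|F\|_{C^1(\mathcal I)})^3$. The $C^1(\mathcal I)$-norms of all summands and intermediate normalised sums have moments bounded by powers of $U$.

The means of $e^{iuZ}$ and $\zeta(u)$ differ by $\varphi(u)$. Their second moments with one conjugation agree, and those without conjugation differ by $\varphi(u+v)$. By (4.1) and (4.12), these differences and their derivatives are $O(n^{-1/2-b})$ for $u,v\in\mathcal I$. Consequently,
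$$|\mathbb Ee^{i\lambda\Phi(S)}-\mathbb Ee^{i\lambda\Phi(\zeta)}|\le nU^C\big(\tau n^{-1/2-b}+\tau^2n^{-1/2-b}+\tau^3\big)\to0.$$

*Step 3: chaos expansion.* By (2.4),
$$\mathbb Eh_t(z+N)=h_{1+t}(z)=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!\,(1+t)^k}z^{k-1}\bar z^k.$$
These are thus the complex Hermite coefficients of $h_t$. Since $\varphi'(0)=0$, the variables $\zeta'(u)$ and $\zeta(u)$ are independent. In Wick notation,
$$\zeta'h_t(\zeta)=\sum_{k\ge1}(1+t)^{-k}P_k,\qquad P_k=\frac{(-1)^{k-1}}{k!}:\!\zeta'\zeta^{k-1}\bar\zeta^k\!:.$$
Different $P_k$ lie in different Wiener chaoses. The Wick product in $P_k(u)$ equals $k^{-1}\partial_u:\!\zeta(u)^k\,\overline{\zeta(u')}^k\!:$ at $u'=u$. Wick's formula therefore gives
$$\mathbb EP_k(u)\overline{P_k(v)}=-k^{-2}(\varphi^k)''(u-v)\,\overline{\varphi(u-v)}^k=\int e^{i(u-v)x}\omega_k(x)\,dx,$$
with $\omega_k$ as in (3.1).

Let $A_k=\int G_nP_k$ and $g_n(x)=\int G_n(u)e^{iux}du$. Then
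$$\mathbb E|A_k|^2=\int|g_n|^2\omega_k\le Ck^{-3/2}, \tag{4.14}$$
uniformly in $n$. By Plancherel's theorem, $g_n$ differs by $o(1)$ in $L^2(\mathbb R)$ from
$$\sum_ld_l\,U^{1/2}K(U(x-y_l)),\qquad K(x)=\int_{1+\varepsilon}^{1/\varepsilon}(iv)^{-r-1}e^{ivx}dv.$$
As the knots are distinct and $\omega_k$ is bounded and continuous,
$$\mathbb E|A_k|^2\to\|K\|_{L^2}^2\sum_ld_l^2\,\omega_k(y_l).$$

The function $\mathbb EP_k(u)P_k(v)$ is an integrable function of $u-v$. So $\mathbb EA_k^2=\int g_n(x)g_n(-x)\tilde\omega_k(x)\,dx$ for some bounded $\tilde\omega_k$. This tends to zero, because all knots are positive. Hence $\operatorname{Var}(\operatorname{Im}A_k)$ converges to half the limit of $\mathbb E|A_k|^2$.

*Step 4: normality.* We follow the cumulant argument of Breuer and Major [1]. Fix $k_0$ and $q\ge3$. The $q$-th cumulant of $\sum_{k\le k_0}(1+t)^{-k}\operatorname{Im}A_k$ is a finite sum of integrals over $\mathcal I^q$, indexed by connected diagrams. The edges carry the bounded, integrable functions $\varphi,\varphi',\varphi''$ or their conjugates. Integrating along a spanning tree bounds each integral by $C\|G_n\|_\infty^qU=O(U^{1-q/2})$, which tends to zero.

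The finite sums are thus asymptotically normal, and (4.14) allows us to let $k_0\to\infty$. It follows that (4.13) converges in law to a centred normal variable with variance
$$\frac{\|K\|_{L^2}^2}{2\pi^2\Delta^2}\sum_ld_l^2\,\omega(y_l)=\frac{\sum_ld_l^2\,\omega(y_l)}{\pi\Delta^2}\int_{1+\varepsilon}^{1/\varepsilon}v^{-2r-2}dv.$$
Letting $\varepsilon\to0$ and using Step 1 proves the theorem. ∎
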